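\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\ci{\!\perp\!}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title[]{Meek's Conjecture beyond Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we carry Meek's conjecture over from independence models to the statistical models that are fitted with chain graphs, which need not be determined by their independences. We treat the block-recursive hierarchical log-linear models, over arbitrary state spaces, and the mixed discrete and Gaussian models of \citet{LW1989}. For both classes, we prove that a model $G$ is contained in a model $H$ if and only if $H$ can be reached from $G$ by adding interactions and performing feasible splits and mergings, and we give a graphical criterion that decides this in polynomial time. The theorem of \citet{Pena2011a} is the case of discrete variables with all the interactions that the graph allows. We also prove that splits and mergings characterize equality of block-recursive models with arbitrary log-linear conditional families, and that the statement about inclusion is false in that generality. Finally, we give a greedy BIC search over discrete hierarchical models that is asymptotically inclusion optimal under the composition property.
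\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:preliminaries}

This section introduces the graphs and the models that we study. Our general reference is \citep{Lauritzen1996}. Throughout, $V$ is a set of $n$ nodes.

A chain is an ordered partition $B_1, \ldots, B_m$ of $V$ into blocks. Its prefixes are the sets $P_k = B_1 \cup \ldots \cup B_k$, with $P_0 = \emptyset$. A graph is consistent with the chain if its undirected edges lie within blocks and its directed edges point from left to right between blocks. Such a graph is called a chain graph (CG). Connectedness always refers to undirected edges, and the components of a CG $G$ are its maximal connected sets. For $R \subseteq V$, we write $Pa_G(R)$ for the nodes outside $R$ that are parents of a node of $R$, and $Bd_G(R)$ for the nodes outside $R$ that are parents or neighbors of a node of $R$. A path is descending if each of its edges is undirected or points forward. The set $An_G(W)$ consists of $W$ and the nodes with a descending path to $W$. It is a union of components.

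Fix $W \subseteq V$. We call the nodes of $An_G(W) \setminus W$ \emph{hidden}. Two nodes of $An_G(W)$ are \emph{linked} if they are adjacent, or if both are parents of a component $C \subseteq An_G(W)$. A \emph{hidden class} of $W$ is a maximal set $J$ of hidden nodes that can reach one another by links within $J$. We write $\partial J$ for the nodes of $W$ that are linked to a node of $J$. The \emph{generators} of $W$ in $G$ are the sets
\[
Pa_G(C) \cap W \quad \text{and} \quad \partial J,
\]
where $C$ ranges over the components in $An_G(W)$ and $J$ over the hidden classes. Two distinct nodes of $W$ are \emph{joined in $W$} if they are adjacent or lie in a common generator of $W$. In this language, the moralization criterion says that $Z$ separates $X$ from $Y$ when no node of $X$ is joined in $X \cup Y \cup Z$ to a node of $Y$. The set of separations of $G$ is denoted by $I(G)$. It has the composition property, i.e. $X \ci Y | Z$ and $X \ci Y' | Z$ imply $X \ci Y \cup Y' | Z$ \citep{SB1998}. Moreover, for every CG $G$ there is a regular Gaussian distribution whose conditional independences are exactly $I(G)$ \citep{Pena2011b}.

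Each node $v$ carries a probability space $(\cX_v, \mu_v)$ with some event of probability strictly between 0 and 1. Densities are strictly positive and taken with respect to the product of the $\mu_v$. Functions that agree almost everywhere are identified. Let $\cL(A)$ be the space of real measurable functions that depend only on $x_A$. We regard the marginal $p_A$ of a density $p$ as an element of $\cL(A)$, so it is again a density. Note that $(p_A)_{A'} = p_{A \cap A'}$ and $\cL(A) \cap \cL(A') = \cL(A \cap A')$.

For $P \subseteq W$, a \emph{kernel} from $P$ to $W$ is a density $q \in \cL(W)$ with $q_P = 1$, i.e. a conditional density of $x_{W \setminus P}$ given $x_P$. A \emph{log-linear family} from $P$ to $W$ is the set of all such kernels with $\log q \in F$, where $F$ is a linear space with $\cL(P) \subseteq F \subseteq \cL(W)$. A \emph{block-recursive model} $G$ consists of a chain and, for each $k$, a log-linear family $Q_k$ from $P_{k-1}$ to $P_k$, with space $F_k$ say. It represents the set of products $M(G) = Q_1 \cdots Q_m$. The $k$-th factor of such a product $p$ is $p_{P_k}/p_{P_{k-1}}$, and so
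\begin{equation}\label{eq:member}
p \in M(G) \iff \log p_{P_k} \in F_k \text{ for all } k.
\end{equation}
The merging of two consecutive blocks is \emph{feasible} if $Q_k Q_{k+1}$ is a log-linear family, which then becomes the family of the merged block. A \emph{feasible split} is the inverse operation. Neither changes $M(G)$.

The \emph{head} of a non-empty set of nodes is its intersection with the rightmost block that it meets. A \emph{term family} for a chain is a family $T$ of non-empty sets, called terms, such that all singletons are terms and every subset of a term that meets its head is a term. The \emph{hierarchical model} with terms $T$ is given by
\begin{equation}\label{eq:space}
F_k = \cL(P_{k-1}) + \sum_{A \in T \text{ with head in } B_k} \cL(A).
\end{equation}
Its graph is the CG that is consistent with the chain and whose adjacencies are the terms of size two. We use the same letter for a model and its graph. These models are the recursive systems of log-linear models of \citet{Goodman1973} and, up to notation, the positive Bayesian hypergraph factorizations of \citet{Javidian2018}. With singleton blocks, binary nodes and terms of size at most two, they are the sigmoid belief networks. The largest term family with graph $G$ is denoted by $T(G)$. It consists of the sets $A$ in which every node of the head is adjacent to every other node of $A$.

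Finally, suppose that each node is either discrete, with finitely many values, or continuous, with $\mu_v$ standard normal. The \emph{mixed model} of a CG $G$ is given by \eqref{eq:space} with $T = T(G)$, where the summand for each term $A$ is restricted to the functions that are polynomials of degree at most two in the continuous variables for every value of the discrete ones. This is the chain of conditional Gaussian regressions of \citet{LW1989}. A set of nodes is called discrete (resp. continuous) if all its nodes are.

\section{Extension of Meek's Conjecture to Hierarchical and Mixed Models}\label{sec:meek}

\citet{Meek1997} conjectured that any inclusion between the independence models of two directed acyclic graphs is explained by arc additions and covered arc reversals. \citet{Chickering2002} proved this, and \citet{Pena2011a} proved the analogue for CGs, with the splits and mergings of \citet{Studeny2009} in the role of reversals. These theorems compare independence models, and $I(H) \subseteq I(G)$ does not imply $M(G) \subseteq M(H)$ for the models above. For instance, a covered arc reversal can change a sigmoid belief network \citep{GH1999}, and the two orientations of an edge between a discrete and a continuous node give incomparable mixed models. The closest earlier results that we know of concern collapsibility, which determines when a single block factorizes into smaller models of the same kind \citep{AE1983,Frydenberg1990,DE2004}. In this section, we show that such factorizations and their inverses, together with additions, account for every inclusion between two hierarchical models or two mixed models.

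The first lemma describes the splits and mergings that we use. It is the sufficiency part of the collapsibility results just cited, in the form that we need. When $T = T(G)$, its condition $Bd(R) \in T$ is the feasibility condition of \citet{Studeny2009}.

\begin{lem}\label{lem:feasible}
Let the chain $\alpha'$ arise from the chain $\alpha$ by replacing a block $K \cup L$ with two consecutive blocks $K, L$. Let $T$ be a term family for one of these chains. Assume that $Bd(R) \in T$ for every maximal connected subset $R$ of $L$ such that $Bd(R)$ meets $K$. Then, $T$ is a term family for both chains, and the two hierarchical models differ by a feasible split. The mixed models of the two graphs also differ by a feasible split if, for each such $R$, either $R$ is continuous or $Bd(R)$ is discrete.
\end{lem}

\begin{proof}
Note that $Bd(R)$ is the same for both chains, and that a term whose $\alpha'$-head meets $R$ lies in $R \cup Bd(R)$. A term family for $\alpha$ is one for $\alpha'$, because heads can only shrink. Conversely, let $T$ be a term family for $\alpha'$, and let $A'$ be a subset of a term that meets its $\alpha$-head but not its $\alpha'$-head. Then, $A'$ meets $K$ and lies in some $Bd(R)$. This $Bd(R)$ is a term with head in $K$, and thus $A' \in T$. Applying this to the largest term families shows that they coincide for the two graphs.

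Let $F$ be the space \eqref{eq:space} of the block $K$ in $\alpha'$. The space of the block $K \cup L$ in $\alpha$ consists of the functions $f + \sum_R f_R$, where $f \in F$, $R$ ranges over all the maximal connected subsets of $L$, and $f_R$ collects the terms with $\alpha'$-head in $R$. Let $Z_R = \int e^{f_R} d\mu_R$. This is finite whenever $\exp(f + \sum_R f_R)$ is a kernel. The kernels of the block $L$ are the products $\prod_R e^{f_R}/Z_R$ with all $Z_R$ finite, and
\[
\exp\Big(f + \sum_R f_R\Big) = \exp\Big(f + \sum_R \log Z_R\Big) \prod_R \frac{e^{f_R}}{Z_R}.
\]
Thus, the family of $K \cup L$ is the product of the families of $K$ and $L$ provided that $\log Z_R \in F$ for all $R$. If $Bd(R)$ misses $K$, this holds because $Z_R$ depends only on earlier blocks. Otherwise, $Bd(R)$ is a term with head in $K$, which settles the hierarchical case and the mixed case with $Bd(R)$ discrete. If $R$ is continuous, then $Z_R$ is a Gaussian integral, and so $\log Z_R$ has degree at most two in the continuous variables.
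\end{proof}

All the splits and mergings in this section are of the kind in Lemma \ref{lem:feasible}. They suffice to move between any two chains that are consistent with the same CG. To see it, split the blocks into components, and exchange two consecutive components with no edge between them by one merging and one split. No set $Bd(R)$ meets $K$ in these operations.

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Sweep($G$, $H$)}\\
\\
& /* $G$ and $H$ are hierarchical models, and $H$ has blocks $B_1, \ldots, B_m$. Terms are added\\
& one at a time, smallest first. Operations that involve an empty block are skipped */\\
\\
1 & Set $G_0 = G$, $K = \emptyset$, and $U_k = An_{G_0}(P_k)$ for all $k$\\
2 & Give $G$ a chain whose blocks are its components and that has every $U_k$ as a prefix\\
3 & For $k=1$ to $m$ do\\
4 & \hspace{0.3cm} For each component $C \subseteq U_k \setminus U_{k-1}$ of $G_0$, from left to right, do\\
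5 & \hspace{0.7cm} Add as terms the subsets of $Pa_{G_0}(C)$ that meet $K$\\
6 & \hspace{0.7cm} Merge $K$ and $C$, and set $K = K \cup C$\\
7 & \hspace{0.3cm} For each maximal connected subset $R$ of $K \setminus B_k$ in $G$ do\\
8 & \hspace{0.7cm} Add as terms the subsets of $Bd_G(R)$ that meet $B_k$\\
9 & \hspace{0.3cm} Split $K$ into $B_k$ followed by $K \setminus B_k$, and set $K = K \setminus B_k$\\
10 & Add the remaining terms of $H$\\
\\
\hline
\\
\end{tabular}
\caption{Sweep.}\label{fig:sweep}
\end{figure}

From now on, $B_k$ and $P_k$ denote the blocks and prefixes of the target model $H$. The algorithm Sweep in Figure \ref{fig:sweep} builds these blocks from left to right. To build $B_k$, it gathers the remaining nodes of $An_G(P_k)$ in one block and then splits off those that are not in $B_k$. This is moralization followed by variable elimination \citep{LS1988}, carried out by feasible operations. The idea of adding what a block operation needs just before performing it comes from Fbsplit and Fbmerge in \citep{Pena2011a}.

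We say that a hierarchical model $H$ \emph{dominates} a hierarchical model $G$ if every term of $G$ is a term of $H$ and, for all $k$, every generator of $P_k$ in $G$ that meets $B_k$ is a term of $H$.

\begin{lem}\label{lem:sweep}
If $H$ dominates $G$, then Sweep transforms $G$ into $H$ by term additions and feasible splits and mergings. Moreover, every set $R$ in line 7 lies in a hidden class $J$ of $P_k$ in $G_0$ such that $Bd_G(R) \subseteq \partial J$.
\end{lem}

\begin{proof}
The chain in line 2 exists because the sets $U_k$ are nested and closed under taking parents and neighbors. By induction, iteration $k$ starts with the chain $B_1, \ldots, B_{k-1}$, followed by $K = U_{k-1} \setminus P_{k-1}$ and by the components of $G_0$ outside $U_{k-1}$. It reaches line 7 with $K = U_k \setminus P_{k-1}$. At that point $Bd_G(R) \subseteq P_k$, by the maximality of $R$.

Lines 5 and 8 take a set within the prefix that ends with $K$ and add its subsets that meet $K$. Since smaller sets come first, we have a term family after each addition. These additions do not involve the blocks to the right of $K$, so $C$ still has boundary $Pa_{G_0}(C)$ in line 6. The additions in line 8 do not involve $K \setminus B_k$, so they change neither the sets $R$ nor their boundaries. Therefore, Lemma \ref{lem:feasible} applies in lines 6 and 9.

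Consider a set $R$ in line 7, and an edge of $G$ within $U_k$ that has an end in $R$. It was not added in line 8, since the terms added there so far lie in $P_k$. Thus, it is an edge of $G_0$ or it joins two parents of a component $C \subseteq U_k$ of $G_0$. In either case, its ends are linked with respect to $P_k$ in $G_0$. This proves the second statement.

It remains to show that the terms added in lines 5 and 8 are terms of $H$, because then line 10 yields $H$. Let $A$ be added in line 5 of iteration $k$, and let $j$ be the smallest index with $A \subseteq P_j$. Since $A$ meets $K$, we have $j \geq k$ and $C \subseteq U_j$. Then, $A$ meets $B_j$ and lies in the generator $Pa_{G_0}(C) \cap P_j$ of $P_j$. This generator is a term of $H$ with head in $B_j$, and so $A$ is a term of $H$. A set added in line 8 meets $B_k$ and lies in a generator $\partial J$ of $P_k$, so the same argument applies.
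\end{proof}

The harder part is to show that inclusion forces domination. Each generator of $W$ is the domain of a normalizing constant or an integral that appears in $p_W$. We have to prove that these factors carry interactions of full order, and that they do not cancel one another. We do so within a small submodel.

Let $G$ be a CG in which every node is either \emph{binary}, with $\mu_v$ uniform on $\{-1,1\}$, or \emph{real}, with $\mu_v$ standard normal. Let $\theta$ consist of a number $\theta_v \in \mathbb{R}$ for each node and a number $\theta_{uv} \in (-1/n,1/n)$ for each edge. Define
\[
p^{\theta}(x) = \prod_C \frac{\exp\big(\sum_{v \in C} \theta_v x_v + \sum_{uv} \theta_{uv} x_u x_v\big)}{Z_C(x_{Pa_G(C)})}.
\]
Here, $C$ ranges over the components, $uv$ ranges over the edges within $C$ or pointing into $C$, and $Z_C$ is the normalizing constant, which is finite by diagonal dominance.

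We call $W$ \emph{tame} in $G$ if no component in $An_G(W)$ has both a binary node and a hidden real parent. In particular, every set is tame if all the nodes are binary. A \emph{contrast} on $W$ is a real function $\lambda$ on a finite set of configurations $y$ of $W$, none of which has a zero coordinate. It \emph{annihilates} a function $g$ if $\sum_y \lambda(y) g(y) = 0$. It \emph{vanishes on} $A \subseteq W$ if it annihilates every function of $y_A$.

\begin{lem}\label{lem:cancel}
Let $W$ be tame in $G$, and let $\lambda$ be a contrast on $W$ that annihilates $\log p^{\theta}_W$ for all $\theta$. Then,
\begin{itemize}
\item[(i)] $\lambda$ vanishes on $Pa_G(C) \cap W$ for every component $C \subseteq An_G(W)$ with a binary node,
\item[(ii)] $\lambda$ vanishes on $\partial J$ for every hidden class $J$ with a binary node, and
\item[(iii)] $\lambda$ annihilates $y_a y_b$ whenever $a$ and $b$ are joined in $W$.
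\end{itemize}
\end{lem}

\begin{proof}
We begin with three observations. First, integrating out the nodes outside $An_G(W)$ and then the hidden nodes gives
\begin{equation}\label{eq:marginal}
\begin{split}
\log p^{\theta}_W(y) = {} & \sum_{v \in W} \theta_v y_v + \sum_{uv \text{ within } W} \theta_{uv} y_u y_v\\
& - \sum_{C} \log Z_C(y_{Pa_G(C)}) + \sum_J \log \Phi_J(y_{\partial J}).
\end{split}
\end{equation}
Here, $C$ ranges over the components in $An_G(W)$ with $Pa_G(C) \subseteq W$. The function $\Phi_J$ is the integral over $x_J$ of the product of those factors $e^{\theta_v x_v}$, $e^{\theta_{uv} x_u x_v}$ and $1/Z_C$ of the marginal on $An_G(W)$ that involve a node of $J$. By tameness, every $Z_C$ that depends on a hidden real node is the exponential of a quadratic polynomial. Thus, $\Phi_J$ is a finite sum of Gaussian integrals. Their quadratic parts do not depend on $y$, so they converge for every $y$. It follows that $p^{\theta}_W(y)$ is continuous in $y$ and analytic in $\theta$. This is the version of $p^{\theta}_W$ meant in the lemma.

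Second, deleting an edge amounts to setting its parameter to zero, and it preserves tameness. Thus, the hypotheses of the lemma pass to subgraphs of $G$.

Third, take a descending path of positive length. Set $\theta_{uv} = 1/(2n)$ on its edges and all the other parameters to zero. The nodes off the path are then independent of the path. Each component of the path has at most one parent, so the density of the path is $\prod e^{x_u x_v/(2n)}$ times positive functions of single nodes. Each function $e^{x_u x_v/(2n)}$ is strictly totally positive of order two, i.e. its $2 \times 2$ minors at increasing arguments are positive. By the basic composition formula \citep{Karlin1968}, this property is preserved when an interior node is integrated out. Consequently, if one end $v$ of the path is binary, then the probability of $x_v = 1$ given the other end is strictly increasing in the value of that end. Note also that the density is invariant under $x \mapsto -x$.

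We now proceed by induction on the number of hidden nodes, simultaneously for all $G$ and $W$. The main step is the following claim.

\smallskip
\emph{Claim.} Let $v$ be a binary node of a component $C \subseteq An_G(W)$ with $Pa_G(C) \subseteq W$. Then, $\lambda$ vanishes on $Pa_G(C)$. If $v$ is in a hidden class $J$, then $\lambda$ also vanishes on $\partial J$.
\smallskip

Let $\pi(y) = \Pr_{\theta}(x_v = 1 \,|\, y_{Pa_G(C)})$ and $\rho(y) = \Pr_{\theta}(x_v = 1 \,|\, y)$. For $\tau > -1$, adding $\frac12 \log(1+\tau)$ to $\theta_v$ multiplies $p^{\theta}_W(y)$ by $(1 + \tau \rho(y))/(1 + \tau \pi(y))$. Therefore,
\[
\sum_y \lambda(y) \big[\log(1 + \tau \rho(y)) - \log(1 + \tau \pi(y))\big] = 0 \quad \text{for all } \tau > -1.
\]
The derivative in $\tau$ is a rational function that is identically zero. Its residue at $\tau = -1/c$ gives
\begin{equation}\label{eq:residue}
\sum_{y :\, \rho(y) = c} \lambda(y) = \sum_{y :\, \pi(y) = c} \lambda(y) \quad \text{for all } c > 0 \text{ and all } \theta.
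\end{equation}
Let $y$ and $y'$ be in the domain of $\lambda$. In each of the following cases, we show that the stated difference is not identically zero in $\theta$.

\begin{description}
\item[Case 1] The difference $\pi(y) - \pi(y')$, when $y_a \neq y'_a$ for some $a \in Pa_G(C)$. Apply the third observation to a descending path from $a$ to $v$ whose other nodes are in $C$. Then, $\pi$ is a strictly increasing function of $y_a$.

\item[Case 2] The difference $\pi(y) - \rho(y')$, for any $y$ and $y'$. If $v \in W$, then $\rho(y') \in \{0,1\}$ whereas $0 < \pi(y) < 1$. If $v$ is hidden, apply the third observation to a descending path from $v$ that meets $W$ exactly in its last node $d$. No parent of $C$ is on the path, so $\pi(y) = 1/2$ by symmetry. On the other hand, $\rho - 1/2$ is an odd and strictly increasing function of the value of $d$, and $y'_d \neq 0$.

\item[Case 3] The difference $\rho(y) - \rho(y')$, when $v \in J$ and $y_a \neq y'_a$ for some $a \in \partial J$. The set $W' = W \cup \{v\}$ satisfies $An_G(W') = An_G(W)$, so it is tame and has one hidden node fewer. There is a path of links from $v$ to $a$ with interior in $J \setminus \{v\}$, so $v$ and $a$ are joined in $W'$. Let $\lambda'$ be the contrast on $W'$ with value $1$ at $(y,1)$ and $(y',-1)$, and value $-1$ at $(y,-1)$ and $(y',1)$. If $\rho(y) = \rho(y')$ for all $\theta$, then $\lambda'$ annihilates every $\log p^{\theta}_{W'}$. By the induction hypothesis (iii), it annihilates $x_v x_a$. This says that $2(y_a - y'_a) = 0$, which is a contradiction.
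\end{description}

These differences are finitely many analytic functions on a connected open set, so there is a $\theta$ at which none of them is zero. For this $\theta$, Case 2 and \eqref{eq:residue} show that $\lambda$ sums to zero over each level set of $\pi$. By Case 1, $y_{Pa_G(C)}$ is constant on each level set. Thus, $\lambda$ vanishes on $Pa_G(C)$. If $v \in J$, the same argument with $\rho$ and Case 3 shows that $\lambda$ vanishes on $\partial J$. This proves the claim. It also holds in the subgraphs of $G$, because they have no more hidden nodes than $G$.

To prove (i), delete the directed edges from hidden nodes into $C$. The set $C$ is still a component with a descending path to $W$, and its parents are now $Pa_G(C) \cap W$. Thus, the claim applies.

To prove (ii), let $v$ be a binary node of $J$ that is leftmost in a chain consistent with $G$, and let $C$ be its component. No parent of $C$ is in $J$: a real one is excluded by tameness, and a binary one by the choice of $v$. Again, delete the directed edges from hidden nodes into $C$. The tail of a deleted edge is hidden and outside $J$, so its other end is outside $J$ too. Every node of $J$ has a descending path to $W$ that stays in $J$ until its last node, and this path survives. A component in $An_G(W)$ with a parent in $J$ differs from $C$, so it keeps its parents. It also contains a node of $J \cup W$, namely a child of that parent, so it keeps a descending path to $W$. Therefore, all the links at the nodes of $J$ survive, and $J$ is still a hidden class with the same set $\partial J$. Thus, the claim applies.

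To prove (iii), let $\tilde{p}^{\theta}$ be the Gaussian density obtained by declaring all the nodes real, and compare \eqref{eq:marginal} for $p^{\theta}$ and $\tilde{p}^{\theta}$. The first two sums agree. The summands for the components and hidden classes without binary nodes agree as well. For the hidden classes this uses tameness, which ensures that a component in $An_G(W)$ with a parent in such a class has only real nodes. By (i) and (ii), $\lambda$ annihilates all the other summands in both expressions. Thus, $\lambda$ annihilates the quadratic polynomial $\log \tilde{p}^{\theta}_W$ for all $\theta$.

The coefficient of $y_a y_b$ in this polynomial is a rational function of $\theta$, and it is zero exactly when $a \ci b | W \setminus \{a,b\}$. This statement is not in $I(G)$, so it fails in a Gaussian distribution whose independences are $I(G)$. After rescaling the variables, that distribution has the form $\tilde{p}^{\theta}$, although perhaps with some $|\theta_{uv}| \geq 1/n$. Hence, the rational function is not identically zero, and it takes a value $c \neq 0$ at some $\theta$ in our range. Changing the signs of all the parameters at a node changes the sign of its variable. Thus, $\lambda$ annihilates the four polynomials obtained from $\log \tilde{p}^{\theta}_W$ by substituting $\pm y_a$ and $\pm y_b$. Their alternating sum is $4 c\, y_a y_b$.
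\end{proof}

To use Lemma \ref{lem:cancel} in a hierarchical model, choose for each node a measurable map $s_v : \cX_v \to \{-1,1\}$ that takes both values with positive probability. Since singletons are terms, replacing $\mu_v$ with an equivalent measure does not change the distributions in the model. Thus, we may assume that $s_v$ is uniform under $\mu_v$. In a mixed model, we do the same for the discrete nodes, and we treat the continuous nodes as real with $s_v$ the identity. In both cases, $p^{\theta} \circ s \in M(G)$, and its marginal on $W$ is $p^{\theta}_W \circ s$. The two main results follow.

\begin{thm}\label{thm:hier}
For two hierarchical models $G$ and $H$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $M(G) \subseteq M(H)$.
\item[(b)] $H$ dominates $G$.
\item[(c)] There is a sequence of term additions and feasible splits and mergings that leads from $G$ to $H$ through hierarchical models, all of them contained in $M(H)$.
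\end{itemize}
\end{thm}

\begin{proof}
Clearly, (c) implies (a). Since no operation shrinks the model, (b) implies (c) by Lemma \ref{lem:sweep}.

Assume (a). Let $A \subseteq P_k$ be a set that meets $B_k$ and is not a term of $H$. We have to show that $A$ is neither a generator of $P_k$ in $G$ nor a term of $G$. No term of $H$ with head in $B_k$ contains $A$. Thus, every summand in the space $F_k$ of $H$, including $\cL(P_{k-1})$, omits a variable of $A$. Define a contrast on $P_k$ by $\lambda(y) = \prod_{v \in A} y_v$, where $y$ ranges over the binary configurations that equal 1 outside $A$.

Let $r$ be any density on $\{-1,1\}^V$ with $r \circ s \in M(H)$. By \eqref{eq:member}, $\log r_{P_k} \circ s$ is almost everywhere a sum of functions that each omit a variable of $A$. By Fubini's theorem, there are points $x^+$ and $x^-$ with $s_v(x^{\pm}_v) = \pm 1$ for all $v$, such that this identity holds at every point whose coordinates are taken from $x^+$ or $x^-$. Therefore, $\lambda$ annihilates $\log r_{P_k}$.

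In particular, $\lambda$ annihilates every $\log p^{\theta}_{P_k}$. Since $\lambda$ does not vanish on $A$, Lemma \ref{lem:cancel} shows that $A$ is not a generator of $P_k$. If $A$ were a term of $G$, then $r(y) \propto \exp(\prod_{v \in A} y_v)$ would satisfy $r \circ s \in M(G) \subseteq M(H)$. However, $\sum_y \lambda(y) \log r_{P_k}(y) = 2^{|A|} \neq 0$.
\end{proof}

Domination does not depend on the state spaces, and it can be checked in polynomial time from the lists of terms. For example, take all the sets of at most two out of four nodes as terms. The chain $\{1\}, \{2\}, \{3\}, \{4\}$ and the chain with a single block give two models without independences. Neither contains the other, because $\{1,2,3\}$ arises as a generator in both directions and is not a term. Note also that the sequence in (c) only uses terms of $H$. Thus, Theorem \ref{thm:hier} remains true within the models whose interactions have any given maximum order.

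\begin{thm}\label{thm:mixed}
For two mixed models $G$ and $H$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $M(G) \subseteq M(H)$.
\item[(b)] For every $k$, the following hold, with joins, components and hidden classes taken in $G$.
\begin{itemize}
\item[(b1)] Two nodes that are joined in $P_k$ are adjacent in $H$ if one of them is in $B_k$.
\item[(b2)] For every component $C \subseteq An_G(P_k)$ with $Pa_G(C) \not\subseteq P_{k-1}$, either $C$ is continuous or $Pa_G(C)$ is discrete.
\item[(b3)] For every hidden class $J$ of $P_k$ such that $\partial J$ meets $B_k$, either $J$ is continuous or $\partial J$ is discrete.
\end{itemize}
\item[(c)] There is a sequence of edge additions and feasible splits and mergings that leads from $G$ to $H$ through mixed models, all of them contained in $M(H)$.
\end{itemize}
\end{thm}

\begin{proof}
Again, (c) implies (a). Assume (b). Any two nodes of a set in $T(G)$ are adjacent, or they are parents of the component that contains its head. Thus, they are joined in every prefix $P_k$ that contains the set. It follows from (b1) that the hierarchical model with terms $T(H)$ dominates the one with terms $T(G)$. Run Sweep on these two models and keep track of the graphs only. A term addition either adds an edge or leaves the graph unchanged. The additional condition for mixed models in Lemma \ref{lem:feasible} holds in line 6 by (b2), because $K$ misses $P_{k-1}$. It holds in line 9 by (b3) and the second statement of Lemma \ref{lem:sweep}. This proves (c).

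Assume (a). For a continuous node $u \in P_j$ and a node $w \in P_j$, define a contrast $\lambda_{uw}$ on $P_j$ as follows. Take the third difference in $y_u$ at the points $1, 2, 3, 4$. If $w \neq u$, also take the first difference in $y_w$ at the points $\pm 1$. Fix the other coordinates at 1. This contrast does not vanish on $\{u,w\}$. It annihilates every function that has degree at most two in $y_u$. If $u$ or $w$ is in $B_j$, then it also annihilates every function of $y_{P_{j-1}}$. In that case, \eqref{eq:member} shows that it annihilates $\log p^{\theta}_{P_j}$ for every subgraph of $G$ in which $P_j$ is tame. Null sets play no role here, because $p^{\theta}_{P_j}$ is continuous.

Suppose that (b2) fails for some $k$. Let $C$ be a component that violates it and is rightmost in the chain of $G$. Then, $C$ has a discrete node, a continuous parent $u$, and a parent $w \notin P_{k-1}$, where possibly $w = u$. Let $j \geq k$ be the smallest index with $u, w \in P_j$. Take a descending path from $C$ to $P_k$, and cut it at its first node in $P_j$. Let $G'$ consist of this path, the edges within $C$, and the edges from $u$ and $w$ into $C$. Then, $P_j$ is tame in $G'$. To see it, note that a component of $G'$ with a hidden parent lies on the path, to the right of $C$, and that this parent is outside $P_{k-1}$. If the parent were continuous and the component had a discrete node, then the component of $G$ containing it would violate (b2) for $k$, against the choice of $C$. Now, Lemma \ref{lem:cancel}(i) for $G'$ says that $\lambda_{uw}$ vanishes on $\{u,w\}$, which is a contradiction.

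Thus, (b2) holds, and it implies that every $P_k$ is tame in $G$. If (b3) fails, then some hidden class $J$ of $P_k$ has a discrete node while $\partial J$ contains a continuous node $u$ and a node $w \in B_k$. Then, $\lambda_{uw}$ contradicts Lemma \ref{lem:cancel}(ii). Finally, let $a \in P_k$ and $b \in B_k$ be distinct and non-adjacent in $H$. Every summand in the space $F_k$ of $H$ omits $a$ or $b$. Hence, the contrast that takes first differences in both $y_a$ and $y_b$ at the points $\pm 1$, with the other coordinates fixed at 1, annihilates every $\log p^{\theta}_{P_k}$. It does not annihilate $y_a y_b$. By Lemma \ref{lem:cancel}(iii), $a$ and $b$ are not joined in $P_k$. This proves (b1).
\end{proof}

Statement (b) can be checked in time polynomial in $n$. When all the nodes are discrete, $M(G)$ is the set of positive distributions that satisfy $I(G)$ \citep[Section 3.2.3]{Lauritzen1996}. In that case $I(H) \subseteq I(G)$ implies (a), and we recover Theorem 1 of \citet{Pena2011a}, which we have not used.

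\section{Equivalence of Arbitrary Block-Recursive Models}\label{sec:equivalence}

\citet{Chickering1995} showed that equivalent directed acyclic graphs are connected by covered arc reversals. Similar characterizations have been found for other classes one at a time, e.g. for CGs \citep{Studeny2009} and, with different operations, for staged trees \citep{GS2018}. In this section, we prove one such characterization for all block-recursive models, with no restriction on the spaces $F_k$. It covers, for instance, networks of generalized linear models with canonical links, networks with context-specific independences, and networks that combine the two. The grid in the proof is borrowed from Schreier's refinement theorem in group theory. The following lemma deals with one square of the grid.

\begin{lem}\label{lem:square}
Let $X, Y \subseteq W$ and $S = X \cap Y$. Assume that a set $N$ of kernels from $S$ to $W$ is the product of two log-linear families from $S$ to $X$ and from $X$ to $W$, and also the product of two log-linear families from $S$ to $Y$ and from $Y$ to $W$. Then, $N$ is a log-linear family.
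\end{lem}

\begin{proof}
As in \eqref{eq:member}, there are linear spaces $E$, $E'$, $F \supseteq \cL(X)$ and $F' \supseteq \cL(Y)$ such that, for every kernel $q$ from $S$ to $W$,
\begin{align*}
q \in N &\iff \log q \in F \text{ and } \log q_X \in E\\
&\iff \log q \in F' \text{ and } \log q_Y \in E'.
\end{align*}
We show that $N$ is the family with space $F \cap F'$. It is clearly contained in that family. Conversely, let $q$ be a kernel with $\log q \in F \cap F'$. The kernel $q/q_X$ has its logarithm in $F$, and its marginal on $X$ is 1. Thus, it is in $N$ by the first description. Hence, $\log(q/q_X) \in F'$, and so $\log q_X \in F'$. The marginal of $q_X$ on $Y$ is $q_S = 1$. Thus, $q_X \in N$ by the second description. The first description now gives $\log q_X \in E$, and therefore $q \in N$.
\end{proof}

\begin{thm}\label{thm:equiv}
Let $G$ and $H$ be block-recursive models with $l$ and $m$ blocks. Then, $M(G) = M(H)$ if and only if $H$ can be reached from $G$ by at most $2lm$ feasible splits and mergings.
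\end{thm}

\begin{proof}
The if part is immediate. Let $M = M(G) = M(H)$. Let $W_i$ and $Q^G_i$ be the prefixes and families of $G$, and $P_j$ and $Q^H_j$ those of $H$. Define $S_{ij} = W_i \cap P_j$ and $M_{ij} = M \cap \cL(S_{ij})$.

If $Q^H_j$ has space $F_j$, then $Q^H_j \cap \cL(W_i)$ is the log-linear family from $S_{i,j-1}$ to $S_{ij}$ with space $F_j \cap \cL(W_i)$. Moreover, a density $p$ is in $\cL(S_{ij})$ if and only if all its factors $p_{P_k}/p_{P_{k-1}}$ are, and then the factors with $k > j$ equal 1. This gives the first of the following identities, and the second is symmetric:
\[
M_{ij} = M_{i,j-1} \, \big(Q^H_j \cap \cL(W_i)\big), \qquad M_{ij} = M_{i-1,j} \, \big(Q^G_i \cap \cL(P_j)\big).
\]
Thus, each unit step in the grid $\{0, \ldots, l\} \times \{0, \ldots, m\}$ carries a log-linear family, and the product of these families along any monotone path from $(0,0)$ to $(i,j)$ is $M_{ij}$. After dropping empty blocks, every monotone path from $(0,0)$ to $(l,m)$ is therefore a block-recursive model that represents $M$. The path through $(0,m)$ is $G$, and the path through $(l,0)$ is $H$.

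We can move the former path to the latter across one unit square at a time, in $lm$ moves. Consider the square from $(i-1,j-1)$ to $(i,j)$, and let $S = S_{i-1,j-1}$. The product of the two families along either side of it is $\{p/p_S : p \in M_{ij}\}$. Since $S_{i,j-1} \cap S_{i-1,j} = S$, this set is a log-linear family by Lemma \ref{lem:square}. Thus, the move takes at most one feasible merging and one feasible split.
\end{proof}

If $G$ and $H$ have singleton blocks, then every move that changes the chain exchanges two consecutive nodes. Hence, two Bayesian networks with arbitrary log-linear local families represent the same set of distributions exactly when they are connected by exchanges of consecutive nodes, each of which preserves that set and alters only the families of the two nodes.

In contrast, Meek's conjecture is false in this generality, even if an addition may enlarge a family in any way. To see it, let $u$ and $v$ be two nodes with four values each and uniform $\mu_u$ and $\mu_v$. For $s, t > 0$, let $p^{s,t}$ make $x_u$ uniform, and let the conditional distributions of $x_v$ given $x_u$ be the normalized rows of
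\[
\begin{pmatrix}
1 & s & 1 & s\\
1 & s & 1 & s\\
s & 1 & st & t\\
st & t & s & 1
\end{pmatrix}.
\]
These densities form a block-recursive model $G$ with chain $\{u\}, \{v\}$. Let $H$ have chain $\{v\}, \{u\}$, with $x_v$ uniform and the conditional distribution of $x_u$ unrestricted. The normalized matrix is doubly stochastic, so $M(G) \subseteq M(H)$. A sequence of operations from $G$ to $H$ must pass through a model with a single block that lies between $M(G)$ and $M(H)$. Such a model is closed under normalized products, so it contains a density proportional to $p^{s,1} p^{1,t} p^{1,1/t}$. Under this density, the first two values of $x_v$ have probabilities in the ratio $(1 + cs) : (s + c)$, where $c = 4t/(1+t)^2$. These differ when $s \neq 1$ and $t \neq 1$, so the density is not in $M(H)$.

\section{Learning Hierarchical Models}\label{sec:learning}

\citet{CM2002} deduced from Meek's conjecture that greedy search finds an inclusion optimal Bayesian network when the sampled distribution has the composition property. \citet{Pena2014} obtained the same guarantee for CGs with an algorithm based on independence tests. In this section, we prove it for a BIC search over all hierarchical models, which learns the chain, the graph and the interactions together. All the nodes are now discrete.

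We call a hierarchical model $H$ \emph{inclusion optimal} for $p$ if $p \in M(H)$ and there is no hierarchical model $G$ with $p \in M(G) \subsetneq M(H)$. For an independent sample of size $N$ from $p$, the BIC score of $H$ is the supremum of the log-likelihood over $M(H)$ minus $\frac12 d(H) \log N$. Here, $d(H) = \sum_{A} \prod_{v \in A} (|\cX_v| - 1)$, with $A$ ranging over the terms of $H$. We use two kinds of moves.
\begin{itemize}
\item A \emph{forward move} chooses $k$ and nodes $v \in B_k$ and $u \in P_k$, possibly equal. It adds as terms the subsets of $\{u,v\} \cup Bd_H(v)$ that meet $B_k$.
\item A \emph{backward move} performs some splits and mergings as in Lemma \ref{lem:feasible}, and then removes one term so that a term family remains.
\end{itemize}
There are at most $n^2$ forward moves. As for Bayesian networks, there may be exponentially many backward moves, and we claim no bound on the running time. A model is a \emph{local optimum} if no move increases its score.

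Adding single edges would not be enough in the forward direction. Let $r$ be a binary distribution whose independences are those of an undirected cycle of length four, and let $p = r + \varepsilon x_1 x_2 x_3 x_4$ for a small $\varepsilon \neq 0$. Then, $p$ has no independences, so it has the composition property and is not in the model of the cycle. Yet $p$ and $r$ have the same marginals on every three nodes, so neither chord brings the model closer to $p$ in Kullback--Leibler divergence. The next lemma shows that forward moves avoid this problem. Let $D(H)$ denote the infimum over $r \in M(H)$ of the divergence $E_p \log(p/r)$.

\begin{lem}\label{lem:forward}
Let $p$ be positive and have the composition property. If $p \notin M(H)$, then some forward move decreases $D(H)$.
\end{lem}

\begin{proof}
Assume that no forward move does, and fix $k$. The divergence is a sum of one contribution per block, and these are minimized separately. Let $q \in Q_k$ maximize $E_p \log q$. It exists because $p$ is positive, which makes the superlevel sets compact. Let $r = p_{P_{k-1}} q$. For $v \in B_k$ and $u \in P_k$, the kernel $q$ is still a maximizer after the corresponding forward move. The likelihood equations then say that $p$ and $r$ have the same marginal on $\{u,v\} \cup Bd_H(v)$.

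Under $r$, the node $v$ is independent of the rest of $P_k$ given $Bd_H(v)$. Thus, $v \ci u | Bd_H(v)$ holds under $p$ for every $u$ in the rest of $P_k$. By composition, $v$ is independent of the rest of $P_k$ given $Bd_H(v)$ under $p$ too. Moreover, $p$ and $r$ give the same conditional distribution of $x_v$ given $x_{Bd_H(v)}$. Therefore, $p_{P_k}/r$ does not depend on $x_v$. As this holds for all $v \in B_k$, we obtain $p_{P_k}/p_{P_{k-1}} = q$. Since $k$ was arbitrary, $p \in M(H)$.
\end{proof}

\begin{thm}\label{thm:learning}
Let $p$ be positive and have the composition property. With probability tending to one as $N \to \infty$, every local optimum is inclusion optimal for $p$. Moreover, let $G$ be any hierarchical model. For Lebesgue almost every choice of the functions attached to its terms, the resulting $p \in M(G)$ has the composition property, and every inclusion optimal model $H$ for $p$ satisfies $M(H) = M(G)$.
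\end{thm}

\begin{proof}
The maximized log-likelihood divided by $N$ is a finite convex function of the empirical distribution, so it is continuous at $p$. Thus, of two models, one with smaller $D$ has the higher score with probability tending to one. If a model contains $p$, then its maximized log-likelihood lies between the log-likelihood of $p$ and that of the empirical distribution, and these two differ by $O_P(1)$. Thus, of two models that contain $p$, one with smaller $d$ has the higher score with probability tending to one. There are finitely many models, so we may assume that all these comparisons hold.

Let $H$ be a local optimum. By Lemma \ref{lem:forward}, $p \in M(H)$. Suppose that $p \in M(G') \subsetneq M(H)$ for a hierarchical model $G'$. By Theorem \ref{thm:hier} and Lemma \ref{lem:sweep}, Sweep transforms $G'$ into $H$, and it must add at least one term. The model just before the last addition contains $p$, has a smaller $d$ than $H$, and is reached from $H$ by a backward move. This contradicts the local optimality of $H$.

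We now prove the second statement. Membership of $p$ in a given hierarchical model is a system of analytic equations in the parameters of $G$, by \eqref{eq:member}. So is any given conditional independence. There are finitely many such systems, and each holds either for all parameter values or only on a null set. Therefore, for almost every choice of parameters, every hierarchical model that contains $p$ contains $M(G)$, and every independence of $p$ holds throughout $M(G)$. The former gives $M(H) = M(G)$ for every inclusion optimal $H$.

Finally, the independences that hold throughout $M(G)$ are exactly those in $I(G)$. Those in $I(G)$ hold because factorization implies the global Markov property \citep[Section 3.2.3]{Lauritzen1996}. Conversely, suppose that $X \ci Y | Z$ holds throughout $M(G)$, and let $W = X \cup Y \cup Z$. For $a \in X$ and $b \in Y$, the contrast that takes first differences in both $y_a$ and $y_b$ annihilates every $\log p^{\theta}_W$. By Lemma \ref{lem:cancel}(iii), $a$ and $b$ are not joined in $W$, so the statement is in $I(G)$. Thus, for almost every choice of parameters, the independences of $p$ are $I(G)$, which has the composition property.
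\end{proof}

\end{document}
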